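\documentclass[a4paper,12pt]{article}

\title{\Large Doubly exponential cost of null controls for stochastic semilinear complex Ginzburg--Landau equations in the inviscid limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{indentfirst}
\usepackage{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
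\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\titleformat*{\section}{\normalsize\bfseries\rmfamily}
\titleformat*{\subsection}{\normalsize\bfseries\rmfamily}

\begin{document}
\maketitle

\begin{abstract}
We study the worst cost $\CC$ of null controls, over all nonlinearities with a given Lipschitz constant $\kappa$, for forward and backward stochastic complex Ginzburg--Landau equations with principal part $(a\pm\ii b)\Delta$, $b\neq0$, in dimension $n\ge2$. As $a\to0$, this cost is at most $\exp\exp(C|b|/a)$. The double exponential is attained in every smooth bounded domain if $\kappa$ is large and the control region lies in finitely many disjoint compact convex subsets of the domain. It is attained for every $\kappa>0$ if the domain is a ball or a strictly convex planar domain and the control region stays away from the boundary. For concentric balls, and for convex planar configurations satisfying a condition on the cut locus, we prove that $\log\log\CC\sim 2S|b|/a$. Here $S$ is the time at which the inverse curvature flow issued from the control region reaches the boundary. In these cases a generic fixed continuous potential vanishing on the boundary attains the same rate along a sequence $a\to0$. Finally, for fixed $a$, in a ball or a strictly convex planar domain, the worst cost of controlling from a ball of radius $r\to0$ is $\exp\big(r^{-2(\sqrt{1+b^2/a^2}-1)+o(1)}\big)$.
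\end{abstract}

\noindent{\it Key Words: cost of null controls, stochastic Ginzburg--Landau equations, inviscid limit, Carleman estimate, inverse curvature flow}

\section{Introduction and Main Results}

The complex Ginzburg--Landau equation is the standard amplitude equation for oscillatory instabilities in extended media (see \cite{AK}). Its principal part $\partial_t-(a+\ii b)\Delta$ combines a diffusion $a>0$ with a dispersion $b$, and it becomes the Schr\"odinger operator in the inviscid limit $a\to0$. For every $a>0$ the equation is null controllable from any open set, even with noise and Lipschitz nonlinearities. For the Schr\"odinger equation this is false. In this paper we determine how fast the controls blow up on the way from one equation to the other.

Let $G\subset\RR^n$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\mathbf n$. Let $G_0\subset G$ be nonempty and open, let $T>0$, and write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $B(\cdot)$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}_{t\geq0}$. Weights and cutoff functions are real; other functions are complex valued. A dot denotes the bilinear product on $\mathbb C^n$. A convex body is called \emph{strictly convex} if its boundary is smooth and has positive principal curvatures. For $a>0$ and $b\in\RR\setminus\{0\}$ we put
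\[
z=a+\ii b,\qquad \PP=\partial_t-z\Delta,\qquad \Lambda=\frac{|z|}{a}=\sqrt{1+b^2/a^2}.
\]

We consider the forward system
\begin{equation}\label{for}
\left\{\begin{aligned}
&\dd y-z\Delta y\,\dd t=[f(\omega,t,x,y)+\chi_{G_0}h]\dd t+[g(\omega,t,x,y)+H]\dd B(t)&&\text{in }Q,\\
&y=0\ \text{ on }\Sigma,\qquad y(0)=y_0,
\end{aligned}\right.
\end{equation}
with control $(h,H)$, and the backward system
\begin{equation}\label{back}
\left\{\begin{aligned}
&\dd y+\bar z\Delta y\,\dd t=[\Upsilon(\omega,t,x,y,Y)+\chi_{G_0}h]\dd t+Y\dd B(t)&&\text{in }Q,\\
&y=0\ \text{ on }\Sigma,\qquad y(T)=y_T,
\end{aligned}\right.
\end{equation}
with control $h$. Controls are adapted and are measured in $L^2(\Omega\times Q)$. The data $y_0$ and $y_T$ belong to $L^2(\Omega\times G)$ and are measurable with respect to $\mathcal F_0$ and $\mathcal F_T$, respectively. We make one assumption on the nonlinearities.

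\medskip
\noindent{\bf (H$_\kappa$).} The functions $f,g,\Upsilon$ are progressively measurable, vanish when $y=Y=0$, and are $\kappa$-Lipschitz in each of the variables $y,Y\in\mathbb C$.
\medskip

Both systems are then well posed (see \cite[Chapters 3 and 4]{LZ}). The \emph{cost} of \eqref{for} is the infimum of the constants $K$ such that every $y_0$ can be steered to $y(T)=0$ by a control of norm at most $K\|y_0\|$. The cost of \eqref{back} is defined in the same way, with datum $y_T$ and target $y(0)=0$. We denote by $\CC_\kappa$ the supremum of the cost over all nonlinearities satisfying (H$_\kappa$). Every statement about $\CC_\kappa$ below holds for each of the two systems.

Null controllability of deterministic Ginzburg--Landau equations was proved by Fu \cite{Fu} and by Rosier and Zhang \cite{RZ}, using the Carleman weights of Fursikov and Imanuvilov \cite{FI}. Fu and Liu \cite{FL} treated linear stochastic equations. Zhang, Gao and Yuan \cite{ZGY}, extending the parabolic result \cite{HLP}, proved that \eqref{for} and \eqref{back} are globally null controllable, also with variable principal coefficients. Their paper is our starting point. Recent developments include quantitative unique continuation \cite{DLZ} and local control from measurable sets \cite{XZ}. To our knowledge, the size of $\CC_\kappa$ as $a\to0$ has not been determined, even without noise.

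For the free equation $\PP y=\chi_{G_0}h$, the method of Lebeau and Robbiano \cite{LR,Mi} bounds the cost by $e^{C/a}$. Simple exponentials also govern vanishing viscosity limits for transport equations \cite{CG}. For heat equations, the sharpness of the cost with respect to the size of a potential was studied in \cite{DZZ}, and lower bounds from concentrating eigenfunctions, including for small control balls, were obtained in \cite{LL}. The weights of \cite{FI}, on the other hand, are doubly exponential in their convexity parameter, and that parameter has to grow as $a\to0$. One could take the resulting bound for a defect of the method. Our first theorem shows that it is a property of the equation.

\begin{theorem}\label{th1}
Let $b\neq0$ and $T>0$ be fixed.
\begin{enumerate}
\item[\rm(i)] There is $C=C(G,G_0)$ such that, for each $\kappa$, one has $\CC_\kappa\le\exp\exp(C|b|/a)$ for all sufficiently small $a$.
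\item[\rm(ii)] Let $n\ge2$, and let $G_0$ be contained in a finite union of pairwise disjoint compact convex subsets of $G$. Then there are $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, one has $\CC_\kappa\ge\exp\exp(c|b|/a)$ for all sufficiently small $a$.
\item[\rm(iii)] If $G$ is a strictly convex planar domain or a ball in $\RR^n$, $n\ge2$, and $\overline{G_0}\subset G$, then the conclusion of {\rm(ii)} holds for every $\kappa>0$.
\end{enumerate}
\end{theorem}

The exact rate is given by a geometric flow. Let $n=2$ and let $G_0$ be convex, with support function $p_0(\theta)=\sup_{x\in G_0}(x_1\cos\theta+x_2\sin\theta)$. Solve
\begin{equation}\label{flow}
\partial_sp=p+\partial_\theta^2p\quad(s>0),\qquad p(0,\cdot)=p_0 .
\end{equation}
Since $p_0+p_0''$ is a nonzero positive measure, $p+\partial^2_\theta p>0$ for $s>0$. Hence $p(s,\cdot)$ is the support function of a strictly convex body $K_s$, and $p+\partial_\theta^2p$ is its radius of curvature. Thus $\partial K_s$ expands with speed equal to the inverse of its curvature. If $G_0=B_r(x_0)$, in any dimension, we let $K_s$ be the closed ball of center $x_0$ and radius $re^s$. In both cases we set
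\[
S=\max\{s\geq0:\ K_s\subset\overline G\}.
\]
The \emph{cut locus} of $G$ is the closure of the set of points of $G$ having more than one nearest point on $\Gamma$.

\begin{theorem}\label{th2}
Let $b\ne0$, $T>0$ and $\kappa>0$. Assume one of the following:
\begin{enumerate}
\item[\rm(i)] $G\subset\RR^2$ is strictly convex, $G_0$ is convex, $\overline{G_0}\subset G$, and the cut locus of $G$ lies in the interior of $K_S$;
\item[\rm(ii)] $G$ and $G_0$ are concentric balls in $\RR^n$, $n\ge2$, of radii $R>r$, so that $S=\log(R/r)$.
\end{enumerate}
Then
\[
\lim_{a\to0}\frac a{|b|}\log\log\CC_\kappa=2S .
\]
\end{theorem}

The nonlinearity need not be allowed to depend on $a$. Let $\mathcal V$ be the Banach space of continuous complex functions on $\overline Q$ that vanish on $\Sigma$. For $V\in\mathcal V$, let $\CC[V]$ be the cost of \eqref{for} with $f=Vy$ and $g=0$, or of \eqref{back} with $\Upsilon=Vy$.

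\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th2}, every $V$ in a dense $G_\delta$ subset of $\mathcal V$ satisfies
\[
\limsup_{a\to0}\frac a{|b|}\log\log\big(e+\CC[V]\big)=2S .
\]
\end{theorem}

The same mechanism acts at fixed viscosity when the control region shrinks.

\begin{theorem}\label{th4}
Fix $a>0$, $b\neq0$, $T>0$ and $\kappa>0$. Let $G$ be a strictly convex planar domain or a ball in $\RR^n$, $n\geq2$. Let $x_0\in G$ and $G_0=B_r(x_0)$. Then
\[
\lim_{r\to0}\frac{\log\log\CC_\kappa}{\log(1/r)}=2\Big(\sqrt{1+b^2/a^2}-1\Big).
\]
\end{theorem}

The proofs rest on a single inequality, used in both directions. For a real function $\beta$ with $\nabla\beta\ne0$ and a vector $\xi$, write
\[
\nu=\nabla\beta/|\nabla\beta|,\qquad \xi_\nu=\xi\cdot\nu,\qquad \xi'=\xi-\xi_\nu\nu .
\]
Suppose for simplicity that $D^2\beta(\xi,\xi)=|\nabla\beta|^2(\fc\,\xi_\nu^2-\fm|\xi'|^2)$ with constants $\fm>0$ and $\fc$. For $\beta=-\log|x|$ one has $\fm=\fc=1$. If $\lambda+\fc>\fm\Lambda$, we prove a Carleman estimate with weight $\exp(se^{\lambda\beta})$. If $\lambda+\fc<\fm\Lambda$, we construct solutions of size $\exp(-se^{\lambda\beta})$ for the equation with a very small potential. For large $\Lambda$ only $\fm$ matters, and $\fm=1$ means that the level sets of $\beta$ move by inverse curvature. So the spatial decay rate of a solution can be multiplied by $\HH\approx e^{\Lambda S}$ between $\Gamma$ and $G_0$. A whispering gallery mode of frequency $\mu$ starts with decay rate about $\mu$. It then gains $\mu\HH$ in space and loses $a\mu^2T$ in time. The best choice $\mu\approx\HH$ explains the factor $2$.

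\begin{remark}
The condition on the cut locus holds whenever $G_0$ contains it. It also holds for $G=B_R(0)\subset\RR^2$ and $G_0=B_r(x_0)$ with $|x_0|<R/2$ and $r<R-|x_0|$; the limit is then $2\log((R-|x_0|)/r)$. The lower bound $2S$ is proved without this condition. We do not determine the limit for general $G$ and $G_0$, and we treat only the Laplacian as principal part.
\end{remark}

\begin{remark}
In Theorem \ref{th1}(ii), $G_0$ may fill an arbitrarily large proportion of $G$. Some geometric hypothesis is nevertheless needed for the lower bounds: see Remark \ref{rem:single}.
\end{remark}

\begin{remark}
In the Carleman computation of \cite{ZGY}, the gradient term carries a factor $a^2$, which leads to a convexity parameter of order at least $a^{-2}$. Theorem \ref{carl} needs only the order $a^{-1}$, and Theorem \ref{th2} shows that its constant is the right one.
\end{remark}

Building solutions from local modes, each cut off where another one dominates, is the classical way to disprove uniqueness in the Cauchy problem. See \cite{Ho,Al}, and \cite{LaZ,Ta} for Schr\"odinger operators. Our use of peaked packets together with quantitative transversality is in the spirit of \cite{Do}. What is new here is the exact threshold between such constructions and Carleman estimates, with bounds that are uniform as $a\to0$.

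Section 2 contains the Carleman estimate and all upper bounds. Section 3 contains the construction and all lower bounds. Throughout, $|z|$ stays in a fixed compact subset of $(0,\infty)$, and the constants $C,c>0$ do not depend on $a$. In the proof of Theorem \ref{th4}, $z$ is fixed and they do not depend on $r$.

\section{Upper bounds for the cost of null controls}

\subsection{A Carleman estimate with the sharp convexity parameter}

Let $\OO\subset\overline G$ be relatively open, $\beta\in C^\infty(\overline G)$, $\fm\geq0$ and $\fc\in\RR$. We assume that
\begin{equation}\label{cond}
\begin{gathered}
\nabla\beta\ne0\quad\text{and}\quad D^2\beta(\xi,\xi)\ge|\nabla\beta|^2\big(\fc\,\xi_\nu^2-\fm|\xi'|^2\big)\quad\text{on }\overline\OO,\text{ for all }\xi\in\RR^n,\\
\partial_{\mathbf n}\beta\le0\quad\text{on }\Gamma\cap\OO .
\end{gathered}
\end{equation}
Fix $\eta>0$ and put
\begin{equation}\label{lam}
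\lambda=\eta+\max\{\fm\Lambda-\fc,0\},\qquad\varphi=se^{\lambda\beta}\quad(s>0).
\end{equation}
Let $\tau\ge1$, and let $\gamma\in C^2(\RR)$ be a real function with $|\gamma'|\le\tau^2$ and $|\gamma''|\le\tau^3$. In this section $\|\cdot\|$ is the $L^2$ norm with respect to all free variables, including $\omega$.

\begin{theorem}\label{carl}
Assume \eqref{cond}, and let $\mathcal K\subset\OO$ be compact. Let $U$ be an adapted solution of
\[
\dd U+(\gamma'-z\Delta)U\,\dd t=F\,\dd t+Z\,\dd B(t),\qquad U|_\Gamma=0,
\]
where $U,F,Z$ are square integrable and vanish outside a compact subset of $(0,\infty)\times\mathcal K$. There is a constant $C$, independent of $a,s,\tau,\gamma$ and $U$, such that if $\varphi\ge C\Lambda^3\tau$ on $\OO$, then
\begin{equation}\label{carlest}
\|\varphi^{3/2}e^\varphi U\|^2\le C\|e^\varphi F\|^2+C\Lambda^3\|\varphi e^\varphi Z\|^2 .
\end{equation}
\end{theorem}

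\begin{proof}[\bf Proof]
{\bf Step 1.} Suppose first that $Z=0$, and fix $\omega$. In Steps 1 and 2 we use only that $U\in L^2(\RR;H^2\cap H^1_0)\cap H^1(\RR;L^2)$ has its spatial support in $\OO$. Integrals are over $\RR\times G$. Put $v=e^\varphi U$ and
\[
\mathcal A=\Delta+|\nabla\varphi|^2,\qquad\mathcal B=-2\nabla\varphi\cdot\nabla-\Delta\varphi,\qquad\mathcal S=a\mathcal A+\ii b\mathcal B-\gamma' .
\]
The operators $\mathcal A$ and $\mathcal S$ are symmetric, $\mathcal B$ is antisymmetric, and $e^\varphi F=-\mathcal Sv+(\partial_t-\ii b\mathcal A-a\mathcal B)v$. Therefore
\[
\|e^\varphi F\|^2\ge\|\mathcal Sv\|^2+2|z|^2\re(\mathcal Av,\mathcal Bv)-\int\gamma''|v|^2 .
\]
Integration by parts gives
\[
2\re(\mathcal Av,\mathcal Bv)=4\int\Big(D^2\varphi(\nabla v,\nabla\bar v)+D^2\varphi(\nabla\varphi,\nabla\varphi)|v|^2\Big)-\int\Delta^2\varphi\,|v|^2-2\int_{\RR\times\Gamma}\partial_{\mathbf n}\varphi\,|\partial_{\mathbf n}v|^2 .
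\]
The boundary contribution is nonnegative. Set $\varpi=\lambda\varphi|\nabla\beta|^2$ and $\mathcal E=|\nu\cdot\nabla v|^2+|\nabla\varphi|^2|v|^2$. Since $D^2\varphi=\lambda\varphi(D^2\beta+\lambda\nabla\beta\otimes\nabla\beta)$, condition \eqref{cond} yields
\begin{equation}\label{c1}
\|e^\varphi F\|^2\ge\|\mathcal Sv\|^2+4|z|^2\int\varpi\Big((\lambda+\fc)\mathcal E-\fm|(\nabla v)'|^2\Big)-C\int(\lambda^4\varphi+\tau^3)|v|^2 .
\end{equation}

{\bf Step 2.} To bound the tangential gradient, we use the identity
\[
\re(\mathcal Sv,\varpi v)=a\int\varpi\big(|\nabla\varphi|^2|v|^2-|\nabla v|^2\big)+2b\im\int\varpi\,\bar v\,\nabla\varphi\cdot\nabla v+\int\Big(\frac a2\Delta\varpi-\gamma'\varpi\Big)|v|^2 .
\]
Apply $a(X^2-Y^2)+2|b|XY\le|z|(X^2+Y^2)$ with $X=|\nabla\varphi||v|$ and $Y=|\nu\cdot\nabla v|$. This gives
\[
\int\varpi|(\nabla v)'|^2\le\Lambda\int\varpi\mathcal E+\frac1a\|\mathcal Sv\|\,\|\varpi v\|+C\int(\lambda^3\varphi+\Lambda\lambda\tau^2\varphi)|v|^2 .
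\]
Insert this into \eqref{c1}, and use Young's inequality and $\lambda+\fc-\fm\Lambda\ge\eta$:
\[
\|e^\varphi F\|^2\ge4|z|^2\eta\int\varpi\mathcal E-C\int\big(\Lambda^2\lambda^2\varphi^2+\lambda^4\varphi+\Lambda\lambda\tau^2\varphi+\tau^3\big)|v|^2 .
\]
Here $\varpi\mathcal E\ge c\lambda^3\varphi^3|v|^2$ and $\eta\le\lambda\le C\Lambda$. The last integral is thus absorbed when $\varphi\ge C\Lambda^3\tau$, and \eqref{carlest} follows for $Z=0$.

{\bf Step 3.} In general, let $\mathcal L=C_1\Lambda^3\varphi^2$, and let $U_2$ be the variational solution of
\[
\dd U_2+(\gamma'+\mathcal L-z\Delta)U_2\,\dd t=Z\,\dd B(t)\quad\text{in }(0,\infty)\times(\OO\cap G)
\]
with zero initial and boundary values. We have $|\nabla(\varphi+\log\varphi)|\le C\Lambda\varphi$. So, for $C_1$ large, It\^o's formula for $\int|\varphi e^\varphi U_2|^2\dd x$ gives
\begin{equation}\label{c2}
a\|\varphi e^\varphi\nabla U_2\|^2+\|\mathcal L^{1/2}\varphi e^\varphi U_2\|^2\le\|\varphi e^\varphi Z\|^2 .
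\end{equation}
Take a cutoff $\chi$ supported in $\OO$ and equal to $1$ on $\mathcal K$. Almost surely, $U_1=U-\chi U_2$ solves
\[
(\PP+\gamma')U_1=F+\chi\mathcal LU_2+z[\Delta,\chi]U_2 .
\]
By parabolic regularity, Steps 1 and 2 apply to $U_1$, extended by zero to $t<0$. Taking expectations and using \eqref{c2}, we obtain \eqref{carlest}.
\end{proof}

\subsection{From the Carleman estimate to the semilinear systems}

Let $I=(t_1,t_2)$ have length $l\le1$. Let $u\not\equiv0$ be an adapted solution of
\begin{equation}\label{ineq}
\dd u-z\Delta u\,\dd t=F\,\dd t+Z\,\dd B(t)\ \text{ in }I\times G,\qquad u|_\Gamma=0,\qquad|F|,|Z|\le\kappa|u| .
\end{equation}
The energy estimate gives $\|u(t)\|\le C\|u(t')\|$ for $t\geq t'$. Let $J\ge1/l$. Choose $\theta\in C_c^\infty(I;[0,1])$ and $\gamma\ge0$ such that $\theta=1$ and $\gamma=0$ on the middle third of $I$, $\gamma=J$ on $\operatorname{supp}\theta'$, and
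\[
|\theta'|\le C/l,\qquad|\gamma'|\le CJ/l,\qquad|\gamma''|\le CJ/l^2 .
\]
We may then take $\tau=C(J/l)^{1/2}$. The process $U=\theta e^{-\gamma}u$ solves an equation as in Theorem \ref{carl}. Its right-hand sides are bounded by $\kappa|U|$, apart from the drift term $\theta'e^{-J}u$, whose norm is at most $\delta:=Cl^{-1}e^{-J}\|u(t_1)\|$. For $D\subset\overline G$ define
\[
X(D)=\delta+\|U\|_{L^2(\Omega\times I\times D)},\qquad\fd(D)=\log\frac{X(\overline G)}{X(D)} .
\]

\begin{lemma}\label{prop}
Let $D\subset\overline G$ be relatively open and $\eps>0$. Suppose that $\max\beta>0$ and that \eqref{cond} holds on a neighborhood $\OO$ of $\{\beta\ge0\}\setminus D$. Then, with $D'=\{\beta>2\eps\}$ and $\lambda$ as in \eqref{lam},
\[
\fd(D)\le e^{\lambda\max\beta}\Big[\Big(1+\frac4{\eta\eps}\Big)\fd(D')+C\Lambda^3\tau\Big].
\]
\end{lemma}

\begin{proof}[\bf Proof]
Take a cutoff $\chi$ supported in $\OO\cap\{\beta>0\}$ and equal to $1$ near $\{\beta\ge\eps\}\setminus D$. The support of $\nabla\chi$ is the union of a compact subset of $D$ and a compact subset of $\{\beta<\eps\}$. By the local energy estimate, the norms of $\nabla U$ on these two sets are at most $C\Lambda\tau X(D)$ and $C\Lambda\tau X(\overline G)$.

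Apply Theorem \ref{carl} to $\chi U$ on $\OO\cap\{\beta>0\}$. For $s\ge C\Lambda^3\tau$, the terms bounded by $\kappa|\chi U|$ are absorbed, and
\[
\|e^\varphi\chi U\|\le C\Lambda\tau\Big(\exp(se^{\lambda\max\beta})X(D)+\exp(se^{\lambda\eps})X(\overline G)\Big).
\]
On $D'\setminus D$ we have $\chi=1$ and $\varphi\ge se^{\lambda\eps}+s\eta\eps$. After enlarging the lower bound on $s$ by a constant factor, we get
\[
X(D')\le\exp(2se^{\lambda\max\beta})X(D)+e^{-s\eta\eps/2}X(\overline G).
\]
For $s=2\fd(D')/(\eta\eps)+C\Lambda^3\tau$, the last term is at most $X(D')/2$. Hence $\fd(D)\le\fd(D')+\log2+2se^{\lambda\max\beta}$, which proves the lemma.
\end{proof}

\begin{proposition}\label{cost}
Let $\HH\ge1$. Suppose that $\fd(G_0)\le\HH\tau$ for all $I$, $u$ and $J$ as above. Then $\CC_\kappa\le\exp(C\HH^2)$, where $C$ depends only on $T$ and $\kappa$.
\end{proposition}

\begin{proof}[\bf Proof]
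{\bf Step 1: Observability.} We use a telescoping sum as in \cite{Mi}. Put $\mathcal I=\|u\|_{L^2(\Omega\times I\times G_0)}$. For $J\ge C\HH^2/l$, the hypothesis and the energy estimate give
\[
\|u(t_2)\|\le Cl^{-3/2}e^{C\HH\sqrt{J/l}}\big(\mathcal I+e^{-J}\|u(t_1)\|\big)\le e^{J/5}\mathcal I+e^{-4J/5}\|u(t_1)\| .
\]
Apply this on $(t_1+2^{-k-1}l,\,t_1+2^{-k}l)$ with $J_k=2^{k+1}C\HH^2/l$. The numbers $A_k=e^{-2J_k/5}\|u(t_1+2^{-k}l)\|$ satisfy $A_k\le e^{-J_k/5}\mathcal I+A_{k+1}$ and tend to $0$. Summing over $k\geq0$, we find
\begin{equation}\label{obs}
\|u(t_2)\|\le K_l\,\|u\|_{L^2(\Omega\times I\times G_0)},\qquad K_l=\exp(C\HH^2/l).
\end{equation}

{\bf Step 2: Linear systems.} Let $V_1,V_2$ be adapted families of real-linear maps of $\mathbb C$, of norm at most $\kappa$. We show that the corresponding linear systems on $I$ have cost at most $K_l$, after enlarging $C$.

For \eqref{back} with $\Upsilon=V_1y+V_2Y$, the adjoint equation with respect to the real scalar product is \eqref{ineq} with $F=-V_1^*u$ and $Z=-V_2^*u$. So the claim is dual to \eqref{obs}.

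For \eqref{for} with $f=V_1y$ and $g=0$, we use the projection argument of L\"u and Wang \cite{LW}. Let $y_*$ be the state at time $t_1$. For fixed $\omega$, the deterministic case of \eqref{obs}, after conjugation and time reversal, gives a null control $\tilde h$ for $\PP\tilde y=V_1\tilde y+\chi_{G_0}\tilde h$, of norm at most $K_l\|y_*(\omega)\|$. We take the control of minimal norm. It is measurable in $\omega$, being the limit of its Tikhonov regularizations. Put $y(t)=\EE[\tilde y(t)|\mathcal F_t]$ and $h(t)=\EE[\tilde h(t)|\mathcal F_t]$. Then $y(t_2)=0$. Since $V_1$ is adapted,
\[
y(t)-y_*-\int_{t_1}^t(z\Delta y+V_1y+\chi_{G_0}h)\,\dd t'
\]
is a square integrable $H^{-1}(G)$-valued martingale, and so equals $\int_{t_1}^tH\,\dd B$ for some $H$. Apply It\^o's formula to the squared norms of the projections of $y$ onto finitely many Dirichlet eigenfunctions, and pass to the limit. This gives
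\[
\|H\|^2\le2a\|\nabla y\|^2+2\|y\|(\kappa\|y\|+\|h\|)\le CK_l^2\|y_*\|^2 .
\]
The last inequality follows from Jensen's inequality and the energy estimate for $\tilde y$.

{\bf Step 3: Approximate controls with bounded cost.} Consider either semilinear system on $I$, with $g=0$ in the forward case. Let $y_*\neq0$ be the datum. Let $\mathcal Y(\sigma,\mathbf h)$ be the state at the other end of $I$ for the datum $\sigma y_*$ and the control $\mathbf h$.

Assume first that the nonlinearity is $C^1$ in the state variables. By the energy estimate and dominated convergence, $\mathcal Y$ is Lipschitz, and its directional derivatives are given by a linear system as in Step 2. For $\eps>0$ and $0\le\sigma\le1$, put
\[
\mathcal J(\sigma,\mathbf h)=\eps^{-1}\|\mathcal Y(\sigma,\mathbf h)\|+\|\mathbf h\|+2K_l\|y_*\|(1-\sigma).
\]
For each $\eps'>0$, Ekeland's principle \cite{Ek} gives a point $(\sigma,\mathbf h)$ with $\mathcal J(\sigma,\mathbf h)\le\mathcal J(0,0)=2K_l\|y_*\|$ and
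\[
\mathcal J(\sigma_1,\mathbf h_1)\ge\mathcal J(\sigma,\mathbf h)-\eps'(|\sigma_1-\sigma|+\|\mathbf h_1-\mathbf h\|)\quad\text{for all }(\sigma_1,\mathbf h_1).
\]
Suppose that $\sigma<1$. Let $\dot{\mathbf h}$ be a null control for the linearized system with datum $y_*$, such that $\|\dot{\mathbf h}\|\le K_l\|y_*\|$. As $\varrho\downarrow0$,
\[
\mathcal J(\sigma+\varrho,\mathbf h+\varrho\dot{\mathbf h})\le\mathcal J(\sigma,\mathbf h)-\varrho K_l\|y_*\|+o(\varrho).
\]
This is a contradiction if $\eps'(1+K_l\|y_*\|)<K_l\|y_*\|$. Hence $\sigma=1$. So the final state can be made arbitrarily small by controls of norm at most $2K_l\|y_*\|$.

A nonlinearity satisfying (H$_\kappa$) is a uniform limit of smooth ones satisfying (H$_\kappa$): mollify it in the state variables and subtract the value at $0$. The same conclusion therefore holds under (H$_\kappa$).

{\bf Step 4: Null controls.} Split a time interval of length $l_0=\min\{T,1\}$, starting at the time of the datum, into consecutive intervals of lengths $l_k=2^{-k}l_0$, $k\ge1$. Apply Step 3 on each of them in turn. Make the final state so small that the next control has norm at most $2^{-k}\|y_*\|$. The concatenated control has norm at most $(2K_{l_1}+1)\|y_*\|$. By continuity the state vanishes at the limiting time, and it remains zero with zero control. Finally, a nonzero $g$ is handled by replacing $H$ with $H-g(y)$, whose norm is bounded by the energy estimate.
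\end{proof}

\subsection{The proof of the upper bounds}

Recall that $\Lambda\sim|b|/a$ as $a\to0$, and note that $\fd(\overline G)=0$.

\begin{proof}[\bf Proof of Theorem \ref{th1}(i)]
By \cite{FI} there is $\beta\in C^\infty(\overline G)$ with $\beta\ge1$ in $G$, $\beta=1$ on $\Gamma$, and all critical points in $G_0$. It satisfies \eqref{cond} near $\overline G\setminus G_0$ with $\fm=-\fc$ large. Lemma \ref{prop} with $\eps=1/4$ gives
\begin{equation}\label{gen}
\fd(G_0)\le C\Lambda^3e^{\Lambda\fm\max\beta}\,\tau .
\end{equation}
Now apply Proposition \ref{cost}.
\end{proof}

\begin{remark}\label{rem:single}
If one can take $\fm=0$, the same argument gives $\CC_\kappa\le\exp(Ca^{-6})$. This is the case when $n=1$. It is also the case when $G_0$ contains the part of $G$ near $\{x\in\Gamma:(x-x_*)\cdot\mathbf n\ge0\}$ for some $x_*\notin\overline G$: take $\beta=1+|x-x_*|^2$.
\end{remark}

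\begin{proof}[\bf Proof of the upper bound in Theorem \ref{th2}]
By Proposition \ref{cost}, it suffices to show that $\fd(G_0)\le Ce^{\Lambda S'}\tau$ for every $S'>S$.

In case (ii), put the center at the origin. Take $\beta=3\eps+\log(R/|x|)$ for $|x|\ge re^{-\eps}$, extended smoothly so that $3\eps\le\beta\le S+5\eps$. Lemma \ref{prop} applies with $\fm=\fc=1$ and $D'=\overline G$, and gives the claim. Case (i) takes two steps.

{\bf Step 1: Following the flow to the boundary.} Put the origin in $G_0$, and define $\sigma(x)=s$ for $x\in\partial(e^{-\eps}K_s)$, $s>0$. These curves also move by \eqref{flow}. So $\sigma$ is smooth outside $e^{-\eps}\overline{G_0}$, and $|\nabla\sigma|$ equals the curvature of its level curves. Equivalently,
\begin{equation}\label{imcf}
D^2\sigma(\mathbf e,\mathbf e)=|\nabla\sigma|^2>0\qquad\text{for unit vectors }\mathbf e\perp\nabla\sigma .
\end{equation}
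The number $S_\eps=\min_\Gamma\sigma$ satisfies $S_\eps\ge S$ and tends to $S$ as $\eps\to0$. Where this minimum is attained, $\nabla\sigma$ is a positive multiple of $\mathbf n$. Hence, for some $0<\eps_1\le\eps$, we have $\partial_{\mathbf n}\sigma>0$ on $\Gamma\cap\{\sigma\le S_\eps+4\eps_1\}$.

Let $\beta=S_\eps+3\eps_1-\sigma$, flattened near $e^{-\eps}\overline{G_0}\subset G_0$ so as to be smooth on $\overline G$. By \eqref{imcf} and Young's inequality for the mixed term, \eqref{cond} holds near $\{\beta\ge0\}\setminus G_0$ with $\fm=1+\eps$ and some $\fc$. Lemma \ref{prop}, with $\eps_1$ in place of $\eps$, gives
\begin{equation}\label{u1}
\fd(G_0)\le Ce^{\Lambda(1+\eps)(S_\eps+3\eps)}\big(\fd(D_1)+\Lambda^3\tau\big),\qquad D_1=\overline G\cap\operatorname{int}\big(e^{-\eps}K_{S_\eps+\eps_1}\big).
\end{equation}
The set $D_1$ is convex and contains a point $x_1\in\Gamma$. For small $\eps$ it also contains the cut locus.

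{\bf Step 2: Sweeping the rest of $G$ by normal segments.} The points whose nearest boundary point is $x_1$ form a segment from $x_1$ to the cut locus. This segment lies in $D_1$ by convexity. Off this segment and the cut locus, let $\beta(x)-1\in(0,|\Gamma|)$ be the arclength from $x_1$ to the point of $\Gamma$ nearest to $x$.

This function is smooth and has no critical points near $\overline G\setminus D_1$. Its level curves are straight, and $\partial_{\mathbf n}\beta=0$ on $\Gamma$. So it satisfies \eqref{cond} there with $\fm=\eps$ and some $\fc$. Modify it inside $D_1$ to a smooth function with values in $[1,1+|\Gamma|]$. Lemma \ref{prop} gives $\fd(D_1)\le C\Lambda^3e^{\Lambda\eps(1+|\Gamma|)}\tau$. Together with \eqref{u1}, this proves the claim when $\eps$ is small.
\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem \ref{th4}]
All balls are centered at $x_0$. Fix $L\ge2$, and let $\rho\le\rho_0$ with $\rho_0\le1$ so small that $B_{3L\rho_0}\subset G$. Apply Lemma \ref{prop} with $D=B_\rho$, $2\eps=\log2$, and $\beta=\log(2L\rho/|x-x_0|)$, flattened inside $B_\rho$ so that $\beta\le\log(4L)$. Here $\fm=\fc=1$, $\lambda=\Lambda-1+\eta$ and $D'=B_{L\rho}$.

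The proof of the lemma uses the equation only in $B_{3L\rho}$. The parabolic dilation that maps this ball to $B_{3L}$ does not increase $\kappa$, $|\gamma'|$, $|\gamma''|$ or the relative size of the source. So the constant in the lemma is independent of $\rho$. For $L$ large in terms of $\eta$ and $\Lambda$, we obtain
\[
\fd(B_\rho)\le L^{\lambda+\eta}\fd(B_{L\rho})+C\tau\qquad(\rho\le\rho_0).
\]
Iterate this, and use \eqref{gen} for the fixed ball $B_{\rho_0}$. We get $\fd(B_r)\le Cr^{-(\Lambda-1+2\eta)}\tau$. Proposition \ref{cost} concludes the proof, since $\eta>0$ is arbitrary.
\end{proof}

\section{Lower bounds for the cost of null controls}

Let $\mathcal Q$ be the set of functions $q\in C^\infty(\overline Q)$ that vanish on $\Sigma$ and on $(0,T)\times G_0$, and satisfy $q(T)\neq0$.

\begin{lemma}\label{dual}
Let $V\in L^\infty(Q)$ with $|V|\le\kappa$, and let $q\in\mathcal Q$. Let $K$ be the cost of \eqref{for} with $f=V(T-t,x)y$ and $g=0$, or of \eqref{back} with $\Upsilon=-\overline Vy$. Then
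\[
\|q(T)\|\le C(T,\kappa)(1+K)\|\PP q-Vq\|_{L^2(Q)} .
\]
\end{lemma}

\begin{proof}[\bf Proof]
Put $E=\PP q-Vq$. In the forward case, take $y_0=\overline{q(T)}/\|q(T)\|$ and any null control. Differentiating $\EE\int_Gy(t)q(T-t)\dd x$ gives $\|q(T)\|=\EE\int_Qy(t)E(T-t)\dd x\dd t$. In the backward case, take $y_T=q(T)/\|q(T)\|$. Differentiating $\EE\int_Gy\bar q\,\dd x$ gives $\|q(T)\|=\EE\int_Qy\overline E\,\dd x\dd t$. In both cases the energy estimate bounds $\|y\|$ by a constant times one plus the norm of the control.
\end{proof}

\subsection{Solutions with a prescribed rate of decay}

Let $n\ge2$ and fix $C_0\ge1$. Let $\beta$ be a continuous real function on $\overline G$, and let $\beta^*\ge1/C_0$. We assume that $\beta\le0$ on $\Gamma$ and $\beta\ge\beta^*$ on $G_0$, and we put $\mathcal R=\{0\le\beta\le\beta^*\}$.

Let $N$ be a positive nondecreasing function on $\RR$. We assume that $\lambda=N'/N$ is Lipschitz, and constant on each side of $[0,\beta^*]$. Put
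\[
N_0=N(0),\qquad\Theta(s)=\int_0^sN .
\]
We regard $N,\lambda,\Theta$ also as functions of $x$, through $s=\beta(x)$. Let $\ell=1/|\nabla\beta|$, let $0\le\mu\le N_0^2$, and fix $V_0\in C^\infty([0,T]\times\RR^n)$. We make three assumptions.

\medskip
\noindent{\bf (A$_1$).} At each $x\in\mathcal R$, we have $N^{-C_0}\le\ell\le C_0$ and $\lambda+|\lambda'|\le N^{1/40}$. The function $\beta$ extends smoothly to $B_{\ell/C_0}(x)$, where $|D^j\beta|\le C_0\ell^{-j}$ for $1\le j\le4$.

\medskip
\noindent{\bf (A$_2$).} At each $x\in\mathcal R$ there are $\fm\in[1/C_0,C_0]$ and $\fc\in[0,C_0]$ such that
\[
\ell^2D^2\beta(\xi,\xi)\le\fc\,\xi_\nu^2-\fm|\xi'|^2\quad(\xi\in\RR^n),\qquad
\lambda+\fc+\frac1{C_0}\le\fm\Big(\min\{\Lambda,N\}+\frac{\mu^2\ell^2}{2N^2}\Big).
\]

\noindent{\bf (A$_3$).} There is $w\in C^\infty(\overline G)$ that vanishes on $\Gamma$ and on $\{\beta\ge1/N_0\}$, with $V_0w=0$, $\|w\|_{C^4}\le N_0^{C_0}$ and $\|w\|_{L^2}\ge N_0^{-C_0}$. Moreover, $|w|+|\nabla w|\ge N_0^{-C_0}$ on
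\[
\{N_0^{-4}\le\beta\le2N_0^{-4}\}\ \cup\ \big(\{\beta\le N_0^{-4}\}\cap\operatorname{supp}(\Delta+\mu^2)w\big).
\]

\begin{theorem}\label{real}
There is $M=M(C_0,n)$ with the following property. Assume {\rm(A$_1$)--(A$_3$)}, with $N_0$ larger than a constant that depends on $C_0,V_0,G,T$ but not on $a$. Put $\kappa_0=1/N_0$ if $\|(\Delta+\mu^2)w\|_{C^2}\le N_0^{-M}$, and $\kappa_0=N_0^M$ otherwise. Then there are $V\in L^\infty(Q)$ and $q\in\mathcal Q$ such that $|V-V_0|\le\kappa_0$ and
\begin{equation}\label{realest}
\|\PP q-Vq\|_{L^2(Q)}\le N(\beta^*)^M\exp\big(2\kappa_0+a\mu^2T-\Theta(\beta^*)\big)\|q(T)\| .
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof]
Put $\PP_0=\PP-a\mu^2-V_0$. Let $|u|_j$ denote the sum of the moduli of the derivatives of $u$ in $(t,x)$ of order at most $j$. We will choose three large integers $M_1,M_2,M_3$, in this order, and then take $N_0$ large. Multiplicative constants can thus be absorbed in one power of $N$. In particular, the exponents denoted by $C$ do not depend on $M_3$.

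{\bf Step 1: A complex phase below the profile.} Fix $x_0\in\mathcal R$. In Steps 1 and 2, the quantities $N,\lambda,\ell,\nu$ are evaluated at $x_0$. Write $x=x_0+\ell\xi$ with $|\xi|\le\rho:=N^{-2/5}$. By (A$_1$), the functions $N$ and $\ell$ vary by a factor $1+o(1)$ on this ball, and $|\Theta'''|\le CN^{21/20}$ there. Taylor's formula and (A$_2$) give
\begin{equation}\label{tay}
\Theta(x)\le\Theta(x_0)+N\Big(\xi_\nu+\frac{\lambda+\fc}2\xi_\nu^2-\frac{\fm}2|\xi'|^2\Big)+CN^{-3/20}.
\end{equation}

Let $\Lambda_1=\min\{\Lambda,N\}$. As $\arg\alpha$ goes from $0$ to $-\frac12\arg z$, the quotient $\re(z\alpha^2)/(a|\alpha|^2)$ goes from $1$ to $\Lambda$. So there is $\alpha\in\mathbb C$ with
\[
\re\alpha=1,\qquad|\alpha|^2\le2,\qquad\re(z\alpha^2)=a\Lambda_1|\alpha|^2 .
\]
Take a unit vector $\mathbf e\perp\nu$. Put $\varsigma=(\Lambda_1|\alpha|^2+\mu^2\ell^2/N^2)^{1/2}$, $A=\lambda+\fc+1/(2C_0)$, and
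\[
\Xi=N(-\alpha\nu+\ii\varsigma\mathbf e),\qquad\Phi_0(\xi)=-\frac{NA\bar\alpha}2\Big(\xi_\nu-\frac{\ii\alpha}\varsigma\,\mathbf e\cdot\xi\Big)^2 .
\]
Then $N\le|\Xi|\le CN^2$, and direct computation gives
\[
\re(z\,\Xi\cdot\Xi)=-a\mu^2\ell^2,\qquad\Xi\cdot\nabla\Phi_0=0,\qquad\re\Phi_0=-\frac{NA}2\Big(\xi_\nu^2-\frac{|\alpha|^2}{\varsigma^2}(\mathbf e\cdot\xi)^2\Big).
\]
By (A$_2$), $\fm\varsigma^2/|\alpha|^2\ge A+1/(2C_0)$. Since $A\le CN^{1/40}$, it follows that $\fm-A|\alpha|^2/\varsigma^2\ge cN^{-1/40}$. Comparing with \eqref{tay}, we obtain
\begin{equation}\label{below}
-\Theta(x_0)+\re(\Xi\cdot\xi+\Phi_0)\le-\Theta(x)-cN^{39/40}|\xi|^2+1 .
\end{equation}

{\bf Step 2: Wave packets.} In this step, $\nabla$ and $\Delta$ act on $\xi$. We work with polynomials in $\xi$ of bounded degree whose coefficients are smooth in $t$. We write $f=O(\delta)$ if $f$ and each of its time derivatives are bounded by a constant times $\delta$ for $|\xi|\le\rho$. In that case $\nabla f=O(\delta/\rho)$. Moreover, the equation $\Xi\cdot\nabla f_1=f$ has a solution $f_1=O(\delta\rho/N)$, namely
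\[
f_1(\xi)=\int_0^{\overline\Xi\cdot\xi/|\Xi|^2}f(\xi-\sigma\Xi)\,\dd\sigma .
\]
Let $E_\Phi=\exp\big(-\Theta(x_0)+\Xi\cdot\xi+\Phi+\ii t\ell^{-2}\im(z\,\Xi\cdot\Xi)\big)$. Then
\[
\PP_0(\mathsf aE_\Phi)=-z\ell^{-2}\big(\mathsf a\,R(\Phi)+R_\Phi(\mathsf a)\big)E_\Phi,
\]
where
\begin{align*}
R(\Phi)&=2\Xi\cdot\nabla\Phi+\nabla\Phi\cdot\nabla\Phi+\Delta\Phi-z^{-1}\ell^2(\partial_t\Phi-V_0),\\
R_\Phi(\mathsf a)&=2(\Xi+\nabla\Phi)\cdot\nabla\mathsf a+\Delta\mathsf a-z^{-1}\ell^2\partial_t\mathsf a .
\end{align*}
We replace $V_0$ by a Taylor polynomial in $\xi$ of high order. The error is smaller than any prescribed power of $1/N$.

We have $\nabla\Phi_0=O(N^{5/8})$ and $R(\Phi_0)=O(N^{5/4})$. Suppose that $\nabla\Phi=O(N^{5/8})$ and $R(\Phi)=O(\delta)$ with $\delta\le N^{5/4}$. If $2\Xi\cdot\nabla f_1=-R(\Phi)$, then $R(\Phi+f_1)=O(N^{-3/8}\delta)$. Finitely many such corrections give $\Phi=\Phi_0+O(N^{-3/20})$ with $R(\Phi)$ smaller than any prescribed power of $1/N$.

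For $1\le j\le n$, the polynomial $\xi_j+2z\ell^{-2}\Xi_jt$ has residual $R_\Phi=2\partial_j\Phi=O(N^{5/8})$. The same iteration corrects it to an amplitude $\mathsf a_j$ with an equally small residual and with $\partial_k\mathsf a_j=\delta_{jk}+O(N^{-3/8})$. Put $\mathsf a_0=1$ and
\[
P_{x_0,j}=\chi(\xi/\rho)\,\mathsf a_jE_\Phi\qquad(0\le j\le n),
\]
where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. By \eqref{below}, the errors due to the cutoff carry a factor $\exp(-cN^{7/40})$. Thus, with enough corrections,
\begin{equation}\label{pack}
|P_{x_0,j}|_4\le N^Ce^{-\Theta},\qquad|\PP_0P_{x_0,j}|_2\le N^{-M_3}e^{-\Theta}.
\end{equation}
For $|\xi|\le1/N$ we have $|E_\Phi|\ge ce^{-\Theta}$. Using the gradients of the $\mathsf a_j$, we see that at such points
\begin{equation}\label{jet}
\text{the matrix }\big(P_{x_0,j},\nabla_xP_{x_0,j}\big)_{0\le j\le n}\text{ has an inverse of norm at most }N^Ce^{\Theta}.
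\end{equation}

{\bf Step 3: A nondegenerate superposition.} By Vitali's lemma, there is a finite set $\mathcal X\subset\mathcal R$ such that the balls $B_{\ell/N}(x_0)$, $x_0\in\mathcal X$, cover $\mathcal R$, while the five times smaller balls are disjoint. Each point then lies in the supports of at most $N^C$ packets. Let $\chi_1:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For complex coefficients with $|c_{x_0,j}|\le1$, define on $\{\beta\le\beta^*\}$
\[
u=e^{-\ii b\mu^2t}w+N_0^{-M_1}\chi_1(N_0^4\beta)\sum_{x_0\in\mathcal X}\sum_{j=0}^nc_{x_0,j}P_{x_0,j}.
\]
The operator $\PP_0$ maps the first term to $-ze^{-\ii b\mu^2t}(\Delta+\mu^2)w$.

The function $N^Ce^{-\Theta}$ decreases with $\beta$, because $C\lambda\le N$. So the second term has $C^4$ norm at most $N_0^{C-M_1}$, with $C$ independent of $M_1$. For $M_1$ large it follows that
\begin{equation}\label{nd1}
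|u|+|\nabla u|\ge\tfrac12N_0^{-C_0}\quad\text{on }\operatorname{supp}\PP_0u\cap\{\beta\le2N_0^{-4}\}.
\end{equation}
On $\mathcal R\cap\operatorname{supp}w$ we have $N\le2N_0$ and $\Theta\le2$. Hence $|u|_3\le N^Ce^{-\Theta}$ on $\mathcal R$. We claim that, for $M_2$ large, the coefficients can be chosen so that
\begin{equation}\label{nd2}
|u|+|\nabla u|\ge N^{-M_2}e^{-\Theta}\quad\text{on }[0,T]\times\{2N_0^{-4}\le\beta\le\beta^*\}.
\end{equation}

Choose the coefficients independently and uniformly in the unit disc. Fix a point of the set in \eqref{nd2}, and condition on all coefficients except the $n+1$ that belong to a ball covering this point. By \eqref{jet}, the probability that $|u|+|\nabla u|\le\delta e^{-\Theta}$ there is at most $(N^C\delta)^{2n+2}$. Here $C$ may depend on $M_1$.

For $\mathsf N=2^kN_0$, cover the part of the set where $\mathsf N\le N\le2\mathsf N$ by $C\mathsf N^{(n+1)M_2}$ space-time balls of radius $\mathsf N^{-M_2}$ centered in it. If \eqref{nd2} fails at a point of this part, then $|u|+|\nabla u|\le\mathsf N^{C-M_2}e^{-\Theta}$ at one of the centers. So \eqref{nd2} fails with probability at most
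\[
\sum_{k\ge0}(2^kN_0)^{C-(n+1)M_2},
\]
which is less than $1$ for $M_2$ large. This proves the claim, and we fix such coefficients.

{\bf Step 4: Turning the error into a potential.} We cannot divide $\PP_0u$ by $u$, which may have zeros. Instead we put
\[
\mathsf g=\frac{\PP_0u}{2z(|u|^2+|\nabla u|^2)},\qquad\psi=\mathsf g\bar u,\qquad\tilde u=e^\psi u,
\]
with $\mathsf g=0$ off the support of $\PP_0u$. These functions are smooth by \eqref{nd1} and \eqref{nd2}. We have
\[
e^{-\psi}\PP_0\tilde u=\PP_0u+(\PP\psi-z\nabla\psi\cdot\nabla\psi)u-2z\nabla u\cdot\nabla\psi,
\]
and $\nabla u\cdot\nabla\psi=\mathsf g|\nabla u|^2+\bar u\,\nabla u\cdot\nabla\mathsf g$. Consequently
\[
e^{-\psi}\PP_0\tilde u=\big(2z\psi+\PP\psi-z\nabla\psi\cdot\nabla\psi\big)u-2z(\nabla u\cdot\nabla\mathsf g)\,\bar u .
\]
Thus $\PP_0\tilde u=V_1\tilde u$ for a measurable function $V_1$ with
\[
|V_1|\le C(\mathsf b+\mathsf b^2),\qquad\mathsf b:=\sup\big(|\psi|_2+|\nabla u||\nabla\mathsf g|\big).
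\]

Let $\eps_0=\|(\Delta+\mu^2)w\|_{C^2}$. On $\{\beta\le2N_0^{-4}\}$, \eqref{nd1} bounds the quantity defining $\mathsf b$ by $N_0^C(N_0^{-M_1}+\eps_0)$, with $C$ independent of $M_1$. We take $M_1\ge C+2$. On the rest of $\mathcal R$, the factors $e^{-\Theta}$ in \eqref{pack} and \eqref{nd2} cancel. The bound there is $N^{C-M_3}+N_0^C\eps_0$, with $C$ independent of $M_3$. We take $M_3\ge C+2$.

So $\mathsf b\le N_0^{-2}+N_0^C\eps_0$. Since $\eps_0\le N_0^C$ in any case, both $\mathsf b$ and $|V_1|$ are at most $\kappa_0$ when $M$ is large.

{\bf Step 5: Conclusion.} Put $\chi_2=\chi_1\big(N(\beta^*)(\beta^*-\beta)\big)$ and
\[
q=e^{-a\mu^2t}\chi_2\tilde u,\qquad V=V_0+V_1,
\]
where $q$ and $V_1$ are extended by zero to $\{\beta>\beta^*\}$. Then $\PP q-Vq=-ze^{-a\mu^2t}[\Delta,\chi_2]\tilde u$. On the support of this commutator, $\Theta\ge\Theta(\beta^*)-2$. So it is bounded by $N(\beta^*)^Ce^{\kappa_0-\Theta(\beta^*)}$.

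On the other hand, $\chi_2=1$ on the support of $w$, and the second term of $u$ is small. Hence $\|q(T)\|\ge\frac12N_0^{-C_0}e^{-\kappa_0-a\mu^2T}$. Thus $q\in\mathcal Q$, and \eqref{realest} holds for $M$ large.
\end{proof}

\subsection{Whispering gallery modes}

To obtain small potentials, we need $w$ to be almost an eigenfunction. The modes below are classical (see \cite{BB}). We recall their construction in order to check the pointwise bounds in (A$_3$).

\begin{lemma}\label{seed}
Let $G$ be a strictly convex planar domain or a ball. Let $\beta$ be positive in $G$ and smooth near $\Gamma$, with $\beta=0$ and $\nabla\beta\ne0$ on $\Gamma$. Let $V_0$ vanish near $\overline\Sigma$. There is $C_0$ such that, for every $M$ and all sufficiently large $\mu_1$, one can find $\mu\in[\mu_1/2,\mu_1]$ and a function $w$ satisfying {\rm(A$_3$)} with $N_0=\mu^{1/2}$ and $\|(\Delta+\mu^2)w\|_{C^2}\le N_0^{-M}$.
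\end{lemma}

\begin{proof}[\bf Proof]
Let $d$ be the distance to $\Gamma$; it is comparable to $\beta$ near $\Gamma$. In both cases, $w$ is the function described below multiplied by $1-\chi_1(2N_0\beta)$. This cutoff acts where $d\asymp\mu^{-1/2}$.

{\bf Planar domains.} Let $s$ be arclength on $\Gamma$, let $k(s)>0$ be the curvature, and let $-\zeta_1$ be the first zero of the Airy function. Put $\vartheta(s)=-\frac{\zeta_1}2\int_0^s(2k)^{2/3}$. Choose $\delta>0$ small such that $\delta^{-3}|\Gamma|+\delta^{-1}\vartheta(|\Gamma|)\in2\pi\mathbb Z$, and write $d=\delta^2\zeta$.

In these coordinates $\Delta=m^{-1}\partial_d\,m\,\partial_d+(m^{-1}\partial_s)^2$, where $m=1-kd$. Conjugation by $\exp(\ii\delta^{-3}s+\ii\delta^{-1}\vartheta)$ turns $\delta^4(\Delta+\delta^{-6})$ into the formal series
\[
L_0+2\ii\delta\,\partial_s+\sum_{j\ge2}\delta^jL_j,\qquad L_0=\partial_\zeta^2-2k\zeta-2\vartheta' .
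\]
The coefficients of the $L_j$ are periodic in $s$ and polynomial in $\zeta$. On $\zeta>0$, the Dirichlet kernel of $L_0$ is spanned by the real normalized multiple $A_0$ of $\mathrm{Ai}((2k)^{1/3}\zeta-\zeta_1)$. The operator $L_0$ is invertible on Schwartz functions orthogonal to $A_0$.

We seek a periodic amplitude $\sum\delta^jA_j$, vanishing at $\zeta=0$, and $\mu^2=\delta^{-6}+\sum_{j\ge2}E_j\delta^{j-4}$. The equation of order one is solvable because $\partial_sA_0\perp A_0$. At order $j\ge2$, let $c_{j-1}(s)$ be the still undetermined component of $A_{j-1}$ along $A_0$. The solvability condition prescribes the function $2\ii c_{j-1}'+E_j$. We take $E_j$ equal to its mean and solve for a periodic $c_{j-1}$.

Truncating at high order and cutting off, we make the error smaller in $C^2$ than any prescribed power of $\delta$. By Green's formula $\im\mu^2$ is then equally small, and we discard it. Now $\mu\sim\delta^{-3}$, $\|w\|_{L^2}\ge c\delta$, and $\|w\|_{C^j}\le C\mu^j$. Also $|\partial_{\mathbf n}w|\ge c\delta^{-2}$ on $\Gamma$. Hence $|\nabla w|\ge1$ wherever $\beta\le2\mu^{-2}=2N_0^{-4}$.

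{\bf Balls, $n\geq3$.} We may assume that the radius is $1$. For a large integer $j$, put $m=j+n/2-1$, and let $\mu$ be the first positive zero of the Bessel function $J_m$. Use the eigenfunction $|x|^{1-n/2}J_m(\mu|x|)Y(\theta)$, where $Y$ is the zonal harmonic of degree $j$ with $Y(0)=1$. By \cite[\S\S10.14, 10.21]{NIST},
\[
\mu=m+O(m^{1/3}),\qquad|J_m'(\mu)|\asymp m^{-2/3},\qquad|J_m(mt)|\le e^{-m(1-t^2)^{3/2}/3}\quad(0<t\le1).
\]
Together with interior elliptic estimates, these bounds show that the cutoff error is $O(e^{-c\mu^{1/4}})$ in $C^2$. They also give the required bounds on the norms of $w$. Where $d\asymp\mu^{-2}$, the radial factor has modulus at least $\mu^{-2}$.

It remains to bound $|Y|+|Y'|$ from below. We have $Y''+(n-2)\cot\theta\,Y'+j(j+n-2)Y=0$. On $(0,\pi/2)$, the function $\mathcal E=Y'^2+j(j+n-2)Y^2$ is therefore nonincreasing, while $(\sin\theta)^{2n-4}\mathcal E$ is nondecreasing. The first fact gives $Y\ge1/2$ for $\theta\le c/j$. The second then gives $\mathcal E\ge cj^{4-2n}$. By parity, $|Y|+|Y'|\ge j^{-C}$ everywhere.

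In both cases, the ratio of consecutive admissible values of $\mu$ tends to $1$.
\end{proof}

\subsection{The proof of the lower bounds}

\begin{proof}[\bf Proof of the lower bounds in Theorems \ref{th2} and \ref{th4}]
We treat both limits together, and we do not use the condition on the cut locus. In Theorem \ref{th4}, $S=\log(\operatorname{dist}(x_0,\Gamma)/r)$. So in both cases $(\Lambda-1)S\to\infty$, and we must show that
\begin{equation}\label{goal}
\liminf\frac{\log\log\CC_\kappa}{(\Lambda-1)S}\ge2 .
\end{equation}
Fix a small $\eps>0$ and a smooth $V_0$ vanishing near $\overline\Sigma$. Constants may depend on $\eps$.

{\bf Step 1: The function $\beta$.} Put $\beta^*=S-2\eps$. Let $\chi$ be smooth on $[0,\infty)$, with $\chi(0)=1$, $\chi'<0$ on $[0,\eps)$, and $\chi=0$ on $[\eps,\infty)$. Define $\beta$ by the Minkowski sums
\[
\{\beta\ge s\}=\chi(s)\overline G+(1-\chi(s))K_{S-\eps-s}\qquad(0\le s\le\beta^*+\eps/2),
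\]
and let it be constant on the last of these sets. These bodies are strictly convex. Their support functions have strictly negative derivative in $s$, because $K_{S-\eps}\subset G$. So $\beta$ is smooth and has no critical points on $\mathcal R$, and the first inequality of (A$_2$) holds there with some constants.

On $\{\beta\ge\eps\}$, the level sets follow the flow. By \eqref{imcf} we can take $\fm=1-\eps$ there, with a suitable $\fc$. If $G_0$ is a ball, then $\beta=\text{const}-\log|x-x_0|$ there, and we take $\fm=\fc=1$. In the setting of Theorem \ref{th4}, the formula for $\beta$ on $\mathcal R$ does not depend on $r$.

{\bf Step 2: The profile.} Put
\[
\lambda_*=(1-2\eps)(\Lambda-1),\qquad\HH=e^{\lambda_*(S-3\eps)}\to\infty .
\]
By Lemma \ref{seed}, choose $\mu\in[\frac12\HH^{1-2\eps},\HH^{1-2\eps}]$ and $w$, and put $N_0=\mu^{1/2}$. Note that $\Lambda\le C\log\mu$. Let $\lambda=\lambda_*$ on $[\eps,\infty)$. On $[0,\eps]$, choose $\lambda\geq0$ with $\lambda(\eps)=\lambda_*$ and $\lambda+|\lambda'|\le C\log\mu$, in such a way that $N(\eps)=\mu^{1-\eps}$.

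We check the second inequality of (A$_2$). Where $\beta\le\eps$, it holds because $\mu^2\ell^2/N^2\ge c\mu^{2\eps}$. Where $\beta\ge\eps$, it follows from $\Lambda\le N$ and the choice of $\lambda_*$. Condition (A$_1$) holds too. In particular, when $r\to0$ we have $\ell\asymp e^{-\beta}$ and $N\ge e^{\lambda_*(\beta-\eps)}N_0$, so that $\ell\ge N^{-C_0}$. The constant $C_0$ is independent of the limiting parameter and of the accuracy $M$ requested in Lemma \ref{seed}.

{\bf Step 3: Conclusion.} Theorem \ref{real} applies with $\kappa_0=\mu^{-1/2}$. Since $\HH\ge\mu^{1+2\eps}$,
\[
\Theta(\beta^*)\ge\mu^{1-\eps}\frac{\HH-1}{\lambda_*}\ge\frac{c\,\mu^{2+\eps}}{\log\mu},\qquad\log N(\beta^*)\le C\log\mu .
\]
So, for small $a$ or small $r$, we obtain $V$ and $q\in\mathcal Q$ with
\begin{equation}\label{final}
\|V-V_0\|_{L^\infty}\le\mu^{-1/2}\to0,\qquad\|q(T)\|>\exp\big(\HH^{2-4\eps}\big)\|\PP q-Vq\| .
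\end{equation}
Take $V_0=0$, apply Lemma \ref{dual}, and let $\eps\to0$. This proves \eqref{goal}. With Section 2.3, the proofs of Theorems \ref{th2} and \ref{th4} are complete.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}(ii) and (iii)]
The cost does not increase when $G_0$ is enlarged. So (iii) follows from \eqref{goal}, after replacing $G_0$ by its convex hull in the planar case, and by a ball concentric with $G$ otherwise.

For (ii), enclose the given convex sets in disjoint strictly convex bodies contained in $G$. Let $d$ be the signed distance to their union, negative inside. Put $\beta=1-d/\rho_0$ with $\rho_0$ small, and take $\beta^*=1$. The first inequality of (A$_2$) holds on $\mathcal R\subset G$ with fixed constants $\fm$ and $\fc$.

Let $(\mu^2,w_1)$ be the first Dirichlet eigenpair of $-\Delta$ in $G$, and let $V_0=0$. Since $w_1>0$ in $G$, the function $w=(1-\chi_1(2N_0\beta))w_1$ satisfies (A$_3$). Define $N$ on $[0,1]$ by
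\[
N'=\lambda N,\qquad\lambda=\min\{\fm\Lambda/2,\,N^{1/100}\},\qquad N(0)=N_0 .
\]
Then $|\lambda'|\le N^{1/50}$. Hence (A$_1$) and (A$_2$) hold for a large $N_0$ independent of $a$, and for all small $a$.

The solution of $N'=N^{101/100}$ blows up at $s=100N_0^{-1/100}$, which we may assume is at most $1/2$. So $\lambda=\fm\Lambda/2$ on $[1/2,1]$. It follows that
\[
\Theta(1)\ge\tfrac14e^{\fm\Lambda/8},\qquad\log N(1)\le C\Lambda .
\]
Theorem \ref{real} and Lemma \ref{dual} now give (ii), with $\kappa_0=N_0^M$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
The upper bound follows from Theorem \ref{th2}. For $j\ge1$, let $\mathcal U_j$ be the set of $V\in\mathcal V$ for which there are $a<1/j$ and $q\in\mathcal Q$ with
\[
\|q(T)\|>\exp\exp\big((2S-1/j)|b|/a\big)\,\|\PP q-Vq\| .
\]
This set is open. To see that it is dense, take a smooth $V_0$ vanishing near $\overline\Sigma$; such functions are dense in $\mathcal V$. By \eqref{final}, the inequality holds for some $V\in L^\infty(Q)$ arbitrarily close to $V_0$. Since $q$ is bounded, it still holds when $V-V_0$ is replaced by a function in $C_c^\infty(Q)$ that is close to it in $L^2(Q)$ and has no larger supremum norm.

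By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$. So is the intersection of its images under the two isometries $V\mapsto V(T-\cdot,\cdot)$ and $V\mapsto-\overline V$ of $\mathcal V$. On that set, Lemma \ref{dual} gives the lower bound for both systems.
\end{proof}

\end{document}
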